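\documentclass[12pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\enp}{\hfill\rule{2.2mm}{2.6mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Capacity Region of the Two-Receiver Gaussian MIMO Broadcast Channel with Known Energy and Data Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter obtains energy and data at finitely many known instants, stores the energy in an unlimited battery, and must deliver the data over a Gaussian broadcast channel by a common deadline. This is usually treated as a scheduling problem, with a separate code between any two arrivals. We optimize over all codes instead, in the limit of long blocks. For two receivers we determine exactly which demands can be delivered, for any number of antennas, any known piecewise constant fading, and any arrival pattern of common and private data. An optimal code superposes dirty paper coding on a tree code that both receivers decode. The converse restarts after every arrival by giving the receivers a Slepian--Wolf description of the past. Scheduling is optimal when the same receiver is always the stronger one, but not in general, even for private data. For $K$ receivers, single antennas and private data, scheduling needs at most $K$ times the minimum energy, and this factor is tight. In that setting it is NP-hard to approximate the minimum energy within $K^{1-\beta}$ for any fixed $\beta\in(0,1)$.
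\end{abstract}

\section{Introduction}

Offline transmission scheduling asks how to spread known packet arrivals over time so as to save energy or finish early~\cite{UPE}. The question has been studied for broadcast and fading channels~\cite{UE}, and for broadcast transmitters that harvest their energy and hold all their data from the start~\cite{AUE,YOU,OYU}. Erkal, Ozcelik and Uysal-Biyikoglu~\cite{EOU} let both energy and data arrive over time on a two-user AWGN broadcast channel (BC). They derived the structure of an optimal schedule, and an algorithm that finds it when the weaker user's data are present initially.

In this line of work, the transmitter picks a rate vector from the capacity region for each interval between arrivals. The result is meant to serve as a limit on what any system can do. However, a code need not respect these intervals. A receiver whose own packet has not yet arrived can listen to the other receiver's packet, and use what it has heard later. The actual limit is the capacity region of a BC whose encoder learns the messages gradually.

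When all messages are present at the start, this region is known for two receivers. El Gamal~\cite{EG} found it for reversely degraded parallel channels. For Gaussian multi-antenna (MIMO) channels it is due to Weingarten, Steinberg and Shamai~\cite{WSS} for private messages, and to Geng and Nair~\cite{GN} with a common message. Different decoding times are studied in~\cite{LE}, and achievable rates for a scalar BC with different arrival times and deadlines are given in~\cite{NEGP}. We know of no earlier capacity result for non-degraded Gaussian BCs with arbitrary data arrivals.

This paper has three contributions, all for known arrivals and channels, an unlimited battery and a common deadline. (1) We find the capacity region of the two-receiver Gaussian MIMO BC with arbitrary arrivals and piecewise constant fading. The case of a single interval is the theorem of~\cite{GN}. It follows that the optimal schedule of~\cite{EOU} is optimal among all codes on the static AWGN BC, and that this can fail once the receivers exchange order. (2) For $K$ receivers, single antennas and private data, we show that the worst-case energy loss of scheduling is exactly a factor $K$. (3) In the same setting, no polynomial-time algorithm approximates the true minimum energy within $K^{1-\beta}$ unless P${}={}$NP. The hard instances use gains with an exponentially large spread.

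Section~\ref{sec:sm} states the problem. Section~\ref{sec:code} gives the capacity region and the code, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:K} treats $K$ receivers, and Section~\ref{sec:ex} works out an example. Two longer proofs are in the Appendix.

\section{System Model}
\label{sec:sm}

The time up to the deadline $T$ consists of $N$ \emph{epochs} of positive lengths $\xi_1,\dots,\xi_N$. During epoch $i$ an input $x\in\mathbb R^d$ gives receiver $j\in\{1,2\}$ the output $H_{ji}x+\nu_j$. Here $H_{ji}$ is an arbitrary real matrix, and the noise $\nu_j$ is standard Gaussian and independent over time. There is no feedback. At the start of epoch $i$ the transmitter obtains energy $E_i\ge0$, an amount $B_{0i}\ge0$ of data wanted by both receivers, and amounts $B_{1i},B_{2i}\ge0$ of private data. All terminals know these parameters in advance. Information is measured in nats.

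A \emph{code} of scale $n$ has $n_i=\lfloor n\xi_i\rfloor$ channel uses in epoch $i$, and independent uniform messages $M_{ji}$, $j\in\{0,1,2\}$. The input block $X_i$ of epoch $i$ is a function of the messages $M_{jk}$ with $k\le i$. For all message values and all $k$,
\[
\sum_{i\le k}\|X_i\|^2\le n\sum_{i\le k}E_i .
\]
Receiver $j$ observes blocks $Y_{j1},\dots,Y_{jN}$ and then estimates $\bar M_j=(M_{0i},M_{ji})_{i\le N}$. One receiver can be given an earlier deadline by setting its later matrices to zero.

\begin{definition}
The demand $(B_{ji})$ is \emph{deliverable} if there are codes with $H(M_{ji})/n\to B_{ji}$ and error probability tending to zero as $n\to\infty$. A \emph{schedule} is a code that cuts the messages into pieces, assigns each piece to one epoch no earlier than its arrival, and uses a separate broadcast code in each epoch.
\end{definition}

\begin{problem}\label{pr}
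\textbf{Offline broadcasting with unrestricted coding:} Determine the deliverable demands.
\end{problem}

The minimum completion time over all codes is the infimum of the deadlines for which the demand is deliverable, so it is determined by a solution of Problem~\ref{pr}.

We write $\preceq$ for the positive semidefinite order. The \emph{average covariance} of a block $(x_1,\dots,x_m)$ is $\frac1m\sum_l\E[x_lx_l^{\mathsf T}]$.

\section{Structure of an Optimal Code}
\label{sec:code}

Put $c_{ji}(Q)=\frac12\ln\det(I+H_{ji}QH_{ji}^{\mathsf T})$. For $0\preceq Q_U\preceq Q_W\preceq S$ consider the rates
\begin{equation}\label{eq:tuple}
a_j=c_{ji}(S)-c_{ji}(Q_W)\ \ (j=1,2),\qquad
p_1=c_{1i}(Q_W)-c_{1i}(Q_U),\qquad p_2=c_{2i}(Q_U).
\end{equation}
They describe the usual superposition scheme~\cite{JG,GN}. A shared layer of covariance $S-Q_W$ gives receiver $j$ mutual information $a_j$. Beneath it, dirty paper coding with total covariance $Q_W$ gives private rates $p_1,p_2$. Let $\mathcal R_i(S)$ be the convex hull of all tuples $(a_1,a_2,p_1,p_2)$ in \eqref{eq:tuple} and of those obtained with the roles of the receivers exchanged. This set is compact.

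Given a tuple $(a_{1i},a_{2i},p_{1i},p_{2i})$ for each epoch, define the tail sums
\[
B_j[k]=\sum_{i\ge k}B_{ji},\qquad a_j[k]=\sum_{i\ge k}\xi_ia_{ji},\qquad p_j[k]=\sum_{i\ge k}\xi_ip_{ji}.
\]
They vanish at $k=N+1$.

\begin{theorem}\label{thm:main}
For two receivers, a demand is deliverable if and only if there are matrices $S_i\succeq0$ and tuples $(a_{1i},a_{2i},p_{1i},p_{2i})\in\mathcal R_i(S_i)$ such that
\begin{equation}\label{eq:energy}
\sum_{i\le k}\xi_i\tr S_i\le\sum_{i\le k}E_i\qquad(1\le k\le N)
\end{equation}
and, for all $r,s,t\in\{1,\dots,N+1\}$ with $r\le\min\{s,t\}$,
\begin{equation}\label{eq:region}
B_0[r]+B_1[s]+B_2[t]\le\min\{a_1[r],a_2[r]\}+p_1[s]+p_2[t].
\end{equation}
\end{theorem}

A schedule can use the shared layer of epoch $i$ only at rate $\min\{a_{1i},a_{2i}\}$. In \eqref{eq:region} the minimum is taken after summing over time, so the two receivers may collect their information in different epochs.

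We prove sufficiency here. The first step decides which private data enter the shared layer.

\begin{lemma}\label{lem:split}
If \eqref{eq:region} holds, there are amounts $0\le b_{jk}\le B_{jk}$, $j=1,2$, whose tail sums satisfy, for all $k$,
\[
B_j[k]-b_j[k]\le p_j[k],\qquad B_0[k]+b_1[k]+b_2[k]\le\min\{a_1[k],a_2[k]\}.
\]
\end{lemma}

\noindent\emph{Proof.} Set $b_j[k]=\max_{k\le s\le N+1}(B_j[s]-p_j[s])$ and $b_{jk}=b_j[k]-b_j[k+1]\ge0$. Since $B_j[k]-p_j[k]\le B_{jk}+b_j[k+1]$, we have $b_{jk}\le B_{jk}$. The first inequality holds by definition. The second is \eqref{eq:region} with $r=k$ and the maximizing $s,t$. \enp

\medskip
\noindent\emph{Proof of sufficiency in Theorem~\ref{thm:main}.} By subdividing epochs, assume that each tuple has the form \eqref{eq:tuple} or its mirror image. By a diagonal argument it is enough to deliver $1-\epsilon$ times the demand for every $\epsilon>0$. Shrinking all covariances slightly and using continuity, we may also assume that \eqref{eq:energy} is strict wherever its right side is positive. The transmitter is silent before the first positive harvest.

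The private amounts $B_{jk}-b_{jk}$ are served in order of arrival at rates $p_{ji}$. They finish in time by the first inequality of Lemma~\ref{lem:split}. In each epoch, dirty paper coding achieves $1-\epsilon$ times these rates, with blocks whose empirical covariance tends to $Q_W$ in probability~\cite{WSS}.

All other data form one shared stream, sent by a random tree code. For each epoch $i$ and each value of the shared data that have arrived by then, draw an independent block with i.i.d.\ $\mathcal N(0,S_i-Q_W)$ symbols. The transmitter adds the selected block to the dirty paper block.

Receiver $j$ gives a shared symbol $x$ the score $\ln\bigl(q(y|x)/q(y)\bigr)$. Here $q(\cdot|x)$ is the $\mathcal N(H_{ji}x,I+H_{ji}Q_WH_{ji}^{\mathsf T})$ density and $q(\cdot)$ is the $\mathcal N(0,I+H_{ji}S_iH_{ji}^{\mathsf T})$ density. It accepts a path of the tree if, for every $k$ with $a_j[k]>0$, the score over epochs $i\ge k$ exceeds $n(1-\epsilon/2)a_j[k]$. By the law of large numbers, the true path is accepted with probability tending to one.

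Consider a wrong path that first leaves the true one in epoch $k$. There are at most $e^{n(1-\epsilon)a_j[k]}$ such paths, and none if $a_j[k]=0$. Its symbols from epoch $k$ on are independent of the output, and for such a symbol $\E_x[q(y|x)/q(y)]=1$. By Markov's inequality it is accepted with probability at most $e^{-n(1-\epsilon/2)a_j[k]}$. Hence both receivers decode the shared stream. They subtract it and decode their private layers.

Finally, replace by zero any block that would overdraw the battery. This happens with vanishing probability. \enp

\medskip
Together with the converse below, this justifies the scheduling model of~\cite{EOU} on the channel considered there.

\begin{corollary}\label{cor:deg}
If $H_{1i}^{\mathsf T}H_{1i}\succeq H_{2i}^{\mathsf T}H_{2i}$ in every epoch, then every deliverable demand is deliverable by schedules.
\end{corollary}

\noindent\emph{Proof.} Receiver 2 is a degraded version of receiver 1, so $a_{1i}\ge a_{2i}$. By Lemma~\ref{lem:split} the shared stream can be served in order of arrival at rate $a_{2i}$, and decoded by both receivers within each epoch. \enp

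\section{Optimality Among All Codes}
\label{sec:conv}

Call $w=(\theta_1,\theta_2,\mu_1,\mu_2)$ \emph{admissible} if its entries are positive and $\mu_0:=\theta_1+\theta_2\ge\max\{\mu_1,\mu_2\}$. For any nonnegative $w$ let
\[
F_i(S,w)=\max_{\mathcal R_i(S)}\ (\theta_1a_1+\theta_2a_2+\mu_1p_1+\mu_2p_2).
\]
We shall bound weighted sums of the demand in which the weights grow with the arrival time. The usual BC converse conditions, over the whole block, on the message with the larger weight. Here $\mu_1$ and $\mu_2$ may cross any number of times, so there is no such message. We therefore remove one epoch at a time, and replace the two receivers' different pasts by one variable known to both.

The first lemma bounds the contribution of one epoch. We drop the epoch index. If $H_1,H_2$ are square and invertible, receiver $j$ equivalently sees the input in Gaussian noise of covariance $\Sigma_j=(H_j^{\mathsf T}H_j)^{-1}$.

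\begin{lemma}\label{lem:ext}
\emph{(Proved in Appendix~A.)} Let $H_1,H_2$ be invertible, let $S\succ0$, and let $w$ be admissible with $\mu_1\ge\mu_2$. There is $\Sigma_J\succ0$ with $\Sigma_J\preceq\Sigma_1$ and $\Sigma_J\preceq\Sigma_2$ that has the following property. Let $X$ be a block of any length $m$ with average covariance at most $S$. Let $Y,Z,J$ be $X$ plus i.i.d.\ Gaussian noise of covariance $\Sigma_1,\Sigma_2,\Sigma_J$, respectively. If $(U,X)$ is independent of the noise and $W$ is a function of $U$, then
\begin{equation}\label{eq:ext}
\theta_1I(W;Y)+\theta_2I(W;Z)+\mu_1I(U;Y|W)+\mu_2I(X;J|U)\le mF(S,w).
\end{equation}
\end{lemma}

We also use the Slepian--Wolf theorem~\cite{SW}. For $L$ i.i.d.\ copies of a pair $(\hat Y,R)$ with $\hat Y$ finite, there is a function $G$ of $\hat Y^L$ with $H(G)\le LH(\hat Y|R)+o(L)$ and $H(\hat Y^L|G,R^L)=o(L)$. A general $R$ reduces to a finite one by quantization. Since $H(G|R^L)=LH(\hat Y|R)-H(\hat Y^L|G,R^L)$, this bin index satisfies
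\begin{equation}\label{eq:sw}
H(\hat Y^L|G,R^L)=o(L),\qquad I(G;R^L)=o(L).
\end{equation}
Adjoining a bin index to i.i.d.\ copies in order to prove an information inequality is the idea behind the Ahlswede--K\"orner lemma; see~\cite{MMRV}.

Now fix invertible matrices $H_{ji}$, matrices $S_i\succ0$, and admissible weights $w(1)\le\dots\le w(N)$, ordered entrywise. Add an empty epoch $N+1$ with no data and with $w(N+1)=w(N)$. Write $M_j^t=(M_{j1},\dots,M_{jt})$ and $Y_j^{\ge t}=(Y_{jt},\dots,Y_{jN})$.

\begin{definition}
A \emph{state at epoch $t$} is a random variable $O$ that determines $M_0^t$, such that $(O,M_1^t,M_2^t)$ is independent of the collection of all later messages and all noise in epochs $i\ge t$. Its \emph{defect} and \emph{potential} are
\[
\delta_t(O)=\sum_{j=1}^2H(\bar M_j|O,Y_j^{\ge t}),\qquad
\Phi_t(O)=\sum_{j=1}^2\theta_j(t)I(O;Y_j^{\ge t})+\Psi^t_{\mu(t)}(O),
\]
where
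\[
\Psi^t_\mu(O)=\max\bigl\{\mu_1H(M_1^t|O)+\mu_2H(M_2^t|M_1^t,O),\ \ \mu_2H(M_2^t|O)+\mu_1H(M_1^t|M_2^t,O)\bigr\}.
\]
\end{definition}

The function $\Psi^t_\mu$ is nondecreasing in $\mu$. Its two expressions differ by $(\mu_1-\mu_2)I(M_1^t;M_2^t|O)$, so
\begin{equation}\label{eq:psi}
\Psi^t_\mu(O)=(\mu_1-\mu_2)H(M_1^t|O)+\mu_2H(M_1^t,M_2^t|O)\qquad\text{if }\mu_1\ge\mu_2.
\end{equation}

\begin{lemma}\label{lem:pot}
Let $\kappa_t=2(N+2-t)\mu_0(N)$. Consider any code, with arbitrary block lengths $n_i$, in which $X_i$ has average covariance at most $S_i$. For every $t\le N+1$ and every state $O$ at epoch $t$,
\begin{equation}\label{eq:pot}
\Phi_t(O)+\sum_{k>t}\sum_{j=0}^2\mu_j(k)H(M_{jk})\le\sum_{i=t}^Nn_iF_i(S_i,w(i))+\kappa_t\delta_t(O).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We use backward induction on $t$, for all codes at once. At $t=N+1$ there are no outputs and $\Phi_t(O)\le\mu_0(N)\delta_t(O)$.

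Let $t\le N$. Write $\delta=\delta_t(O)$ and $w=w(t)$, and assume by symmetry that $\mu_1\ge\mu_2$. Abbreviate
\[
X=X_t,\quad Y=Y_{1t},\quad Z=Y_{2t},\quad Y^+=Y_1^{\ge t+1},\quad Z^+=Y_2^{\ge t+1},\quad M_j=M_j^t,
\]
and put $W=(O,Y^+)$ and $U=(W,M_1)$. No term of \eqref{eq:pot} involves both receivers' outputs, so we may couple their noises in epoch $t$ as we wish. Take $J$ from Lemma~\ref{lem:ext}, and generate $Y$ and $Z$ by adding further independent noise to $J$. All noise of epoch $t$ is independent of $(U,M_2,X)$. The mutual informations below are finite because the message sets are finite.

\emph{Step 1: a common past.} Fix $\epsilon>0$. By martingale convergence there is a finite quantization $\hat Y$ of $Y$ with
\[
H(\bar M_1|W,\hat Y)\le H(\bar M_1|W,Y)+\epsilon .
\]
Run $L$ independent copies of the whole system side by side. This is a code with block lengths $Ln_i$ and the same average covariances. From now on every random variable stands for its $L$ copies, so the defect of $O$ is $L\delta$.

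Apply \eqref{eq:sw} with $R=(W,Z)$, and set
\[
V=(Z,G),\qquad O'=(O,V).
\]
The rate of $G$ depends on the law of $Y^+$, but $G$ itself is a function of $Y$ alone. Hence $(O',M_1,M_2)$ is independent of the later messages and the later noise. The pair $(O',Z^+)$ contains $(O,Z,Z^+)$. By \eqref{eq:sw}, the pair $(O',Y^+)$ determines $\hat Y$ up to entropy $o(L)$. Therefore
\begin{equation}\label{eq:defect}
\delta':=H(\bar M_1|O',Y^+)+H(\bar M_2|O',Z^+)\le L(\delta+\epsilon)+o(L).
\end{equation}

\emph{Step 2: the loss of potential in epoch $t$.} Let
\[
\Phi'=\theta_1I(O';Y^+)+\theta_2I(O';Z^+)+\Psi^t_\mu(O'),\qquad\tau=I(V;Y^+|O).
\]
The second part of \eqref{eq:sw} gives $\tau=I(Z;Y^+|O)+o(L)$. By the chain rule,
\begin{align}
I(O;Y,Y^+)-I(O';Y^+)&=I(O;Y|Y^+)-\tau\le I(W;Y)-\tau,\label{eq:s1}\\
I(O;Z,Z^+)-I(O';Z^+)&\le I(O;Z)=I(W;Z)-\tau+o(L).\label{eq:s2}
\end{align}
In \eqref{eq:s2} we used $I(O;Z^+|Z)\le I(O,Z;Z^+)\le I(O';Z^+)$. Next,
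\[
I(M_1;V|W)\le H(M_1|W)\le I(U;Y|W)+L\delta,
\]
and $I(M_2;V|U)\le I(X;J|U)$ by data processing. Adjoining $Y^+$ to the messages thus gives
\begin{align}
I(M_1;V|O)&\le\tau+I(U;Y|W)+L\delta,\label{eq:s3}\\
I(M_1,M_2;V|O)&\le\tau+I(U;Y|W)+I(X;J|U)+L\delta.\label{eq:s4}
\end{align}
Add \eqref{eq:s1}--\eqref{eq:s4} with weights $\theta_1$, $\theta_2$, $\mu_1-\mu_2$ and $\mu_2$. By \eqref{eq:psi} the left sides sum to $\Phi_t(O)-\Phi'$. The coefficient of $\tau$ is $\mu_1-\theta_1-\theta_2\le0$. Lemma~\ref{lem:ext} now yields
\begin{equation}\label{eq:drop}
\Phi_t(O)-\Phi'\le Ln_tF_t(S_t,w)+\mu_1L\delta+o(L).
\end{equation}

\emph{Step 3: the next arrival.} The variable $O''=(O',M_{0,t+1})$ is a state at epoch $t+1$, with defect at most $\delta'$. The new messages are independent of $(O',M_1,M_2)$, so for $j=1,2$
\[
I(O'';Y_j^{\ge t+1})\ge I(O';Y_j^{\ge t+1})+H(M_{0,t+1})-\delta',
\]
and
\[
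\Psi^{t+1}_{\mu(t+1)}(O'')=\Psi^t_{\mu(t+1)}(O')+\sum_{j=1}^2\mu_j(t+1)H(M_{j,t+1}).
\]
Since $w(t+1)\ge w(t)$, it follows that
\begin{equation}\label{eq:rise}
\Phi_{t+1}(O'')\ge\Phi'+\sum_{j=0}^2\mu_j(t+1)H(M_{j,t+1})-\mu_0(N)\delta'.
\end{equation}

Apply the induction hypothesis to the $L$-fold code and $O''$, and combine it with \eqref{eq:defect}, \eqref{eq:drop} and \eqref{eq:rise}. The potential of $O$ and the message entropies are $L$ times their single-copy values. Divide by $L$, let $L\to\infty$, and then let $\epsilon\to0$. This gives \eqref{eq:pot}, because $\kappa_t=\kappa_{t+1}+2\mu_0(N)$. \enp

\medskip
\noindent\emph{Proof of necessity in Theorem~\ref{thm:main}.} Take codes that deliver the demand. Along a subsequence their average covariances converge to matrices $S_i$ satisfying \eqref{eq:energy}. We first show that
\begin{equation}\label{eq:weighted}
\sum_{k}\sum_{j=0}^2\mu_j(k)B_{jk}\le\sum_i\xi_iF_i(S_i,w(i))
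\end{equation}
for all nonnegative nondecreasing weights with $\mu_0(k)=\theta_1(k)+\theta_2(k)\ge\max\{\mu_1(k),\mu_2(k)\}$.

Add $\epsilon>0$ to each entry of $w$, replace $S_i$ by $S_i+\epsilon I$, and replace $H_{ji}$ by $(H_{ji}^{\mathsf T}H_{ji}+\epsilon I)^{1/2}$. The original outputs can be simulated from the new ones, so the codes remain reliable. For large $n$, Lemma~\ref{lem:pot} applies with $t=1$ and $O=M_{01}$. By Fano's inequality,
\[
\delta_1(O)=o(n),\qquad\Phi_1(O)\ge\sum_{j=0}^2\mu_j(1)H(M_{j1})-o(n).
\]
Divide \eqref{eq:pot} by $n$, let $n\to\infty$, and then let $\epsilon\to0$. The function $F_i$ is continuous in the weights, in $S$ and in $H_{ji}^{\mathsf T}H_{ji}$, as is seen by writing each $Q$ as $S^{1/2}\tilde QS^{1/2}$ with $0\preceq\tilde Q_U\preceq\tilde Q_W\preceq I$. This proves \eqref{eq:weighted}.

Now view \eqref{eq:region} as a system of linear inequalities indexed by $(r,s,t,j)$, where $j$ selects $a_j[r]$. Suppose it has no solution in the compact convex set $\prod_i\mathcal R_i(S_i)$. By separation, some combination of these inequalities with coefficients $\pi(r,s,t,j)\ge0$ is strictly violated on the whole set. Let $\theta_j(k)$ be the total coefficient of the inequalities with index $j$ and $r\le k$. Let $\mu_1(k)$ and $\mu_2(k)$ be the total coefficients of those with $s\le k$ and with $t\le k$, respectively. These weights are nondecreasing, and $\theta_1+\theta_2\ge\max\{\mu_1,\mu_2\}$ because $r\le\min\{s,t\}$. The left side of the combination is the left side of \eqref{eq:weighted}, and the maximum of its right side is the right side of \eqref{eq:weighted}. This is a contradiction. \enp

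\section{The Cost of Scheduling with $K$ Receivers}
\label{sec:K}

In this section there are $K$ receivers, every terminal has one antenna, and all data are private. Receiver $j$ sees $\sqrt{g_{ji}}\,x+\nu_j$ in epoch $i$. The other definitions are unchanged. Put $C(x)=\frac12\ln(1+x)$. In a single epoch with gains $g_1\ge\dots\ge g_K>0$, the least power that supports rates $r_1,\dots,r_K$ is~\cite{Berg}
\begin{equation}\label{eq:power}
\sum_{j=1}^K\Bigl(\frac1{g_j}-\frac1{g_{j-1}}\Bigr)\bigl(e^{2(r_j+\dots+r_K)}-1\bigr),\qquad 1/g_0:=0.
\end{equation}
Finding a minimum-energy schedule is therefore a convex program.

\begin{theorem}\label{thm:K}
With $K$ receivers, single antennas and private data, every deliverable demand is deliverable by schedules once each harvest is multiplied by $K$.
\end{theorem}

\noindent\emph{Proof.} Let $P_i$ be the limiting average powers of the codes, along a subsequence. For a set $\mathcal A$ of packets $(j,k)$, let
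\[
g_i(\mathcal A)=\max\{g_{ji}:(j,k)\in\mathcal A,\ k\le i\},\qquad\max\emptyset=0.
\]
Consider an observer who has gain $g_i(\mathcal A)$ in epoch $i$ and knows all packets outside $\mathcal A$. It can decode $\mathcal A$ in order of arrival. Indeed, on reaching $(j,k)$ it knows all inputs before epoch $k$, so it can simulate receiver $j$ in those epochs. From epoch $k$ on, it simulates receiver $j$ by degrading its own output. Fano's inequality gives
\[
\sum_{(j,k)\in\mathcal A}B_{jk}\le\sum_if_i(\mathcal A),\qquad f_i(\mathcal A)=\xi_iC\bigl(g_i(\mathcal A)P_i\bigr).
\]
Each $f_i$ is nondecreasing and submodular, with $f_i(\emptyset)=0$. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids~\cite[Ch.~44]{Sch}. So the demand is a sum of nonnegative vectors, the $i$th of which gives each set $\mathcal A$ at most $f_i(\mathcal A)$. In particular, it gives nothing to packets that arrive after epoch $i$, or to receivers with zero gain in that epoch.

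Send the $i$th vector in epoch $i$. With the receivers sorted by gain, its rates satisfy $r_j+\dots+r_K\le C(g_jP_i)$. Each term of \eqref{eq:power} is then at most $P_i$. \enp

\medskip
We next encode a graph $\Gamma$ on $\{1,\dots,K\}$ in an arrival pattern. Its fractional chromatic number $\chi_f$ is the least total weight on independent sets that covers each vertex with weight at least one. Given $0<\epsilon<1$, put
\[
L=\lceil16K/\epsilon^2\rceil,\qquad\eta=\frac{\epsilon}{6K^2L^K},\qquad g_j=\eta^{2j},\qquad h_j=\eta^{2j-1}.
\]
The instance has $K+1$ epochs of unit length and one harvest, at time zero.
\begin{itemize}
\item Receiver $j$ has one packet $M_j$, of size $g_j/2$, which arrives at epoch $j$.
\item In epoch $i\le K$, the receivers $j>i$ that are not adjacent to $i$ have gain $h_i$. All other gains are zero.
\item In epoch $K+1$, receiver $j$ has gain $g_j$.
\end{itemize}
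For any instance with one initial harvest, let $E^*$ be the infimum of the harvests for which the demand is deliverable.

\begin{theorem}\label{thm:graph}
\emph{(Proved in Appendix~B.)} For this instance, $(1-\epsilon)\chi_f\le E^*\le(1+\epsilon)\chi_f$, whereas schedules need energy at least $K$.
\end{theorem}

\begin{corollary}
The factor $K$ in Theorem~\ref{thm:K} cannot be lowered. Moreover, for every fixed $\beta\in(0,1)$, it is NP-hard to approximate $E^*$ within a factor $K^{1-\beta}$ on single-antenna instances with private data and rational parameters written in binary.
\end{corollary}

\noindent\emph{Proof.} The graph without edges has $\chi_f=1$, and letting $\epsilon\to0$ proves the first claim. For the second, take $\epsilon=1/3$. Every parameter then has $O(K^2\log K)$ bits, and $E^*$ determines $\chi_f$ within a factor $2$. The chromatic number satisfies $\chi_f\le\chi\le(1+\ln K)\chi_f$~\cite{Lov}, and it is NP-hard to approximate $\chi$ within $K^{1-\beta/2}$~\cite{Zuc}. \enp

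\section{Numerical Example}
\label{sec:ex}

Take two single-antenna receivers, two unit epochs and one initial harvest. The gains are $(0,150)$ in the first epoch and $(21,1)$ in the second. Two bits for receiver 1 arrive at time $0$, and one bit for receiver 2 arrives at time $1$.

A schedule has no use for the first epoch. By \eqref{eq:power} it needs energy $41/7\approx5.86$. In Theorem~\ref{thm:main}, take instead $S_1=0.1$, $S_2=3$ and no private layers. Measured in bits, $(a_{11},a_{12})=(0,3)$ and $(a_{21},a_{22})=(2,1)$, so \eqref{eq:region} holds with energy $3.1$. The code first sends the packet of receiver 1 to receiver 2. It then sends one codeword indexed by both packets, as in broadcasting with known messages~\cite{Wu}.

This code finishes at $T=2$. If the second epoch is prolonged, the best schedule with the same energy finishes at $T\approx2.57$.

\section{Conclusion}

For two receivers, Theorem~\ref{thm:main} gives the information-theoretic solution of the offline Gaussian broadcast problem with energy and data arrivals. Scheduling attains it when one receiver is always the stronger. In general the only further ingredient needed is one tree code shared by the receivers. For many single-antenna receivers with private data, scheduling can lose a factor $K$ in energy, and an efficient method cannot improve its guarantee to $K^{1-\beta}$ unless P${}={}$NP.

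Deadlines for individual packets, and arrivals or fading that are revealed only causally, are not covered by these results.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ext}}

We construct $\Sigma_J$ by the enhancement method of~\cite{WSS}, and then integrate Fisher information along a path. Path arguments of this kind appear in~\cite{LV} and in~\cite{XC}, where the result of~\cite{GN} is reproved. The version needed here has the enhanced output $J$ in its last term and holds for whole blocks, so we prove it in full.

\emph{Enhancement.} Let $(Q_W,Q_U)$ maximize
\[
\theta_1c_1(S)+\theta_2c_2(S)+(\mu_1-\theta_1)c_1(Q_W)-\theta_2c_2(Q_W)-\mu_1c_1(Q_U)+\mu_2c_2(Q_U)
\]
over $0\preceq Q_U\preceq Q_W\preceq S$. The maximum $F^*$ is at most $F(S,w)$. The constraints are linear matrix inequalities with a strictly feasible point. Hence there are multipliers $\Lambda_1,\Lambda_2,\Lambda_3\succeq0$ with
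\begin{gather}
(\mu_1-\theta_1)(Q_W+\Sigma_1)^{-1}-\theta_2(Q_W+\Sigma_2)^{-1}=\Lambda_3-\Lambda_2,\label{eq:k1}\\
-\mu_1(Q_U+\Sigma_1)^{-1}+\mu_2(Q_U+\Sigma_2)^{-1}=\Lambda_2-\Lambda_1,\nonumber\\
\Lambda_1Q_U=0,\qquad\Lambda_2(Q_W-Q_U)=0,\qquad\Lambda_3(S-Q_W)=0.\label{eq:slack}
\end{gather}
Define $\Sigma_J^{-1}=\Sigma_2^{-1}+\Lambda_1/\mu_2$, so that $\Sigma_J\preceq\Sigma_2$. By \eqref{eq:slack}, $I+Q_U\Sigma_J^{-1}=I+Q_U\Sigma_2^{-1}$. Thus $c_2(Q_U)$ is unchanged when $\Sigma_J$ replaces $\Sigma_2$. The identity $(Q+\Sigma)^{-1}=\Sigma^{-1}(I+Q\Sigma^{-1})^{-1}$ also gives $(Q_U+\Sigma_J)^{-1}=(Q_U+\Sigma_2)^{-1}+\Lambda_1/\mu_2$. Therefore
\begin{equation}\label{eq:k2}
-\mu_1(Q_U+\Sigma_1)^{-1}+\mu_2(Q_U+\Sigma_J)^{-1}=\Lambda_2 .
\end{equation}
Since $\mu_1\ge\mu_2$, this implies $\Sigma_J\preceq\Sigma_1$.

From here on regard $X$ as a vector in $\mathbb R^{dm}$, and replace each of these matrices by its $m$-fold block diagonal copy.

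\emph{Fisher information.} Fix $V\in\{W,U\}$. Let $\nu$ be independent Gaussian noise of covariance $\Sigma\succ0$. Put $R=X+\nu$ and $\Omega=Q_V+\Sigma$. Let $\rho=\Sigma^{-1}\E[\nu|R,V]$, which is minus the conditional score of $R$, and let $\mathcal J_V=\E[\rho\rho^{\mathsf T}]$. Define
\[
D_V(\Sigma)=I(X;R|V)-\tfrac12\ln\frac{\det\Omega}{\det\Sigma},\qquad\Delta_V(\Sigma)=\Omega-\Omega\mathcal J_V\Omega .
\]
The matrix de Bruijn identity states that $dh(R|V)=\frac12\tr(\mathcal J_V\,d\Sigma)$~\cite{PV}. In the variable $A=\Omega^{-1}$ it gives
\begin{equation}\label{eq:db}
dD_V=\tfrac12\tr(\Delta_V\,dA).
\end{equation}
We need three facts.

(a) $\Delta_V\preceq\E[XX^{\mathsf T}]-Q_V$. To see this, expand $\E[(R-\Omega\rho)(R-\Omega\rho)^{\mathsf T}]\succeq0$ and use $\E[R\rho^{\mathsf T}]=I$.

(b) $\Delta_V$ is nondecreasing in $\Sigma$. Let $R'=R+\nu''$, where $\nu''$ is independent Gaussian noise of covariance $\Sigma'-\Sigma\succeq0$, and mark the quantities at $\Sigma'$ with a prime. Gaussian regression on $\nu+\nu''$ gives $\E[\rho|R',V]=\rho'$ and $\E[\nu''|R',V]=(\Sigma'-\Sigma)\rho'$. So $\Omega'\rho'=\E[\Omega\rho+\nu''|R',V]$. Jensen's inequality gives $\Omega'\mathcal J_V'\Omega'\preceq\Omega\mathcal J_V\Omega+\Sigma'-\Sigma$, which is the claim.

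(c) At a fixed $\Sigma$ we have $\mathcal J_W\preceq\mathcal J_U$, again by Jensen's inequality.

\emph{A path inequality.} Given $\Sigma_a,\Sigma_b\succ0$, put $A_a=(Q_V+\Sigma_a)^{-1}$, $A_b=(Q_V+\Sigma_b)^{-1}$ and
\[
\Sigma_V(\gamma)=\bigl(\gamma A_a+(1-\gamma)A_b\bigr)^{-1}-Q_V,\qquad0\le\gamma\le1 .
\]
The variational formula for the harmonic mean of two matrices gives
\begin{equation}\label{eq:var}
x^{\mathsf T}\Sigma_V(\gamma)x=\min_{\gamma u+(1-\gamma)v=x}\bigl\{\gamma u^{\mathsf T}\Sigma_au+(1-\gamma)v^{\mathsf T}\Sigma_bv+\gamma(1-\gamma)(u-v)^{\mathsf T}Q_V(u-v)\bigr\}.
\end{equation}
So $\Sigma_V(\gamma)$ is positive definite, and nondecreasing in $\Sigma_a$, $\Sigma_b$ and $Q_V$. We claim that for real $\alpha_a,\alpha_b$ with $\alpha_a+\alpha_b\le0$,
\begin{equation}\label{eq:path}
\alpha_aD_V(\Sigma_a)+\alpha_bD_V(\Sigma_b)\le\tfrac12\int_0^1\tr\bigl[\Delta_V(\Sigma_V(\gamma))(\alpha_aA_a+\alpha_bA_b)\bigr]d\gamma .
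\end{equation}
Let $e_a=\frac12\int_0^1\tr[\Delta_V(\Sigma_V(\gamma))A_a]\,d\gamma$, and define $e_b$ likewise. Integrating \eqref{eq:db} along the path gives $D_V(\Sigma_a)-e_a=D_V(\Sigma_b)-e_b$. Next integrate \eqref{eq:db} along the ray $A=\gamma A_a$. As $\gamma\to0$ the noise grows without bound in every direction, and $D_V\to0$. The noise covariance on the ray is $(\gamma A_a)^{-1}-Q_V\succeq\Sigma_V(\gamma)$, so (b) gives $D_V(\Sigma_a)\ge e_a$. The left side of \eqref{eq:path} minus its right side is therefore $(\alpha_a+\alpha_b)(D_V(\Sigma_a)-e_a)\le0$.

\emph{Completion of the proof.} We have $I(X;Y)\le mc_1(S)$ and $I(X;Z)\le mc_2(S)$. Hence the left side of \eqref{eq:ext} exceeds $mF^*$ by at most
\[
\bigl[(\mu_1-\theta_1)D_W(\Sigma_1)-\theta_2D_W(\Sigma_2)\bigr]+\bigl[-\mu_1D_U(\Sigma_1)+\mu_2D_U(\Sigma_J)\bigr].
\]
In each bracket the coefficients have a nonpositive sum. Apply \eqref{eq:path} with endpoints $(\Sigma_1,\Sigma_2)$ for $W$ and $(\Sigma_1,\Sigma_J)$ for $U$. By \eqref{eq:k1} and \eqref{eq:k2}, the excess is at most
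\[
\tfrac12\int_0^1\Bigl(\tr\bigl[\Delta_W(\Sigma_W(\gamma))\Lambda_3\bigr]+\tr\bigl[\bigl(\Delta_U(\Sigma_U(\gamma))-\Delta_W(\Sigma_W(\gamma))\bigr)\Lambda_2\bigr]\Bigr)d\gamma .
\]
The matrix $\Lambda_3$ has identical diagonal blocks. So by (a) and the covariance constraint, the first trace is at most $\tr[(S-Q_W)\Lambda_3]=0$.

For the second trace, \eqref{eq:var} gives $\Sigma_U(\gamma)\preceq\Sigma_W(\gamma)=:\Sigma$. By (b), replacing $\Sigma_U(\gamma)$ with $\Sigma$ can only increase the trace. Put $\Omega=Q_W+\Sigma$. By \eqref{eq:slack}, $(Q_U+\Sigma)\Lambda_2=\Omega\Lambda_2$. Hence, by (c),
\[
\tr\bigl[(\Delta_U(\Sigma)-\Delta_W(\Sigma))\Lambda_2\bigr]=\tr\bigl[(\mathcal J_W-\mathcal J_U)\,\Omega\Lambda_2\Omega\bigr]\le0 .
\]
The excess is thus nonpositive. \enp

\subsection{Proof of Theorem~\ref{thm:graph}}

\emph{Schedules.} Receiver $j$ has zero gain in epochs $j,\dots,K$, so a schedule sends all packets in the last epoch. By \eqref{eq:power} and $e^x-1\ge x$, this takes energy at least $\sum_j2r_j/g_j=K$.

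\emph{Upper bound.} We adapt the clique-cover idea of index coding~\cite{BK}. In epoch $i\le K$ send $M_i$ with power $2\eta$. Since $C(2\eta h_i)=C(2g_i)>g_i/2$, every non-neighbor $j>i$ learns $M_i$.

Take an optimal fractional coloring $(x_I)$ that covers each vertex with weight exactly one. Give the independent set $I$ a slot of length $x_I/\chi_f$ in the last epoch. In that slot send one Gaussian codeword of power $P=(1+\epsilon/2)\chi_f$, indexed jointly by a fraction $x_I$ of each packet in $I$. Receiver $j\in I$ already knows the pieces with $i<j$. It decodes the others, because by the choice of $\eta$
\[
\chi_f\sum_{i\ge j}\frac{g_i}2\le\frac{\chi_fg_j}{2(1-\eta^2)}<\frac{g_jP}2(1-K\eta^2)\le C(g_jP).
\]
The total energy is $P+2K\eta\le(1+\epsilon)\chi_f$.

\emph{Lower bound.} Take reliable codes with harvest $E$. Since $\chi_f\le K$, we may assume $E\le K$. The early epochs may carry arbitrary functions of all the packets present. We deal with this by sampling a grid of message values on which the output of epoch $i$ depends only on coordinate $i$.

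\emph{Step 1: the grid.} For $i\le K$ let $Z_i$ be the output of epoch $i$ at gain $h_i$. Write $M_{<l}=(M_1,\dots,M_{l-1})$ and $[L]=\{1,\dots,L\}$. Build tables $R_l$ in the order $l=K,\dots,1$, each from $(M_{<l},R_{>l})$ and fresh randomness. Table $R_l$ contains the following.
\begin{itemize}
\item Candidates $M_l^k$, $k\in[L]$, drawn independently from the conditional law of $M_l$ given $(M_{<l},R_{>l})$.
\item For each $k$, an output $Z_l^k$ of epoch $l$ at gain $h_l$, for the messages $(M_{<l},M_l^k)$.
\item For each $k$ and each $v=(v_{l+1},\dots,v_K)\in[L]^{K-l}$, an output $Y_l^{k,v}$ of the last epoch at gain $g_l$, for the messages $(M_{<l},M_l^k,M_{l+1}^{v_{l+1}},\dots,M_K^{v_K})$.
\end{itemize}
Every output uses fresh noise. By construction,
\begin{equation}\label{eq:law}
\bigl((M_i,Z_i)_{i<l},M_l^k,Z_l^k,R_{>l}\bigr)\ \text{ has the same law as }\ \bigl((M_i,Z_i)_{i\le l},R_{>l}\bigr).
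\end{equation}
Iterating \eqref{eq:law} has two consequences. First, $\bigl((M_i^{u_i},Z_i^{u_i})_{i<j},R_{\ge j}\bigr)$ has the law of $\bigl((M_i,Z_i)_{i<j},R_{\ge j}\bigr)$ for all $u_1,\dots,u_{j-1}$. Second, $(M_j^k,Z_{<j},Y_j^{k,v})$ has the law of $M_j$, $Z_{<j}$ and the last output of receiver $j$ in the actual system.

An input of energy at most $nK$, seen at gain $g$, conveys at most $gnK/2$ nats. Hence
\[
I(M_{<l};R_l|R_{>l})\le LH(M_l)+(Lh_l+L^Kg_l)\frac{nK}2\le\tfrac32KL^Kh_ln+o(n).
\]
Sum this over $l>j$ and use $h_l\le\eta g_j$. We get $I(M_{\le j};R_{>j})\le\epsilon ng_j/4+o(n)$, and so
\begin{equation}\label{eq:fresh}
H(M_j|M_{<j},R_{>j})\ge(1-\epsilon/2)\,ng_j/2-o(n).
\end{equation}

\emph{Step 2: the energy needed by one receiver.} Fix $j$ and $v$. Let $X^k$ be the input that produced $Y_j^{k,v}$. Let $\mathcal F_k$ be generated by $R_{>j}$, the outputs $Z_i$ for non-neighbors $i<j$ of $j$, and the pairs $(M_j^l,Y_j^{l,v})$ with $l\le k$. Put
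\[
U_k=\E[X^k|\mathcal F_k]-\E[X^k|\mathcal F_{k-1}].
\]
These martingale differences are orthogonal, and $\E[X^k\cdot U_k]=\E\|U_k\|^2$.

Given $(M_{<j},R_{>j})$, the candidate $M_j^k$ is independent of $\mathcal F_{k-1}$. So \eqref{eq:fresh} and Fano's inequality for receiver $j$ give
\[
I(M_j^k;Y_j^{k,v}|\mathcal F_{k-1})\ge(1-\epsilon/2)\,ng_j/2-o(n).
\]
The left side equals $I(X^k;Y_j^{k,v}|\mathcal F_{k-1})-I(X^k;Y_j^{k,v}|\mathcal F_{k-1},M_j^k)$. Mutual information at gain $g$ is half the integral over $[0,g]$ of the minimum mean square error, which is nonincreasing in the gain~\cite{GSV}. The difference is therefore at most
\[
\frac{g_j}2\bigl[\operatorname{mmse}(X^k|\mathcal F_{k-1})-\operatorname{mmse}(X^k|\mathcal F_k)\bigr]=\frac{g_j}2\,\E\|U_k\|^2 .
\]
Thus $\E\|U_k\|^2\ge(1-\epsilon/2)n-o(n)$.

\emph{Step 3: a fractional coloring.} We use the Efron--Stein decomposition~\cite{ES} on the grid $[L]^K$. For random vector-valued functions on the grid put
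\[
\langle f,f'\rangle=\frac1{nL^K}\sum_u\E[f(u)\cdot f'(u)],
\]
and write $|f|$ for the resulting norm. Let $X(u)$ be the last input block for the messages $(M_1^{u_1},\dots,M_K^{u_K})$, so that $|X|^2\le E$. Let $\mathsf A_i$ be the operator that averages over $u_i$, and define
\[
\Pi_j=(1-\mathsf A_j)\prod_{i<j,\ i\text{ adjacent to }j}\mathsf A_i .
\]
These are commuting orthogonal projections, and $\Pi_i\Pi_j=0$ whenever $i$ and $j$ are adjacent.

For $u=(u_1,\dots,u_{j-1},k,v)$, let $\varphi_j(u)$ be the function that defines $U_k$, evaluated with $Z_i^{u_i}$ in place of each $Z_i$. It does not depend on $u_i$ when $i<j$ is adjacent to $j$. Hence $\Pi_j\varphi_j=\varphi_j-\mathsf A_j\varphi_j$. The first consequence of \eqref{eq:law} and Step 2 give
\[
\langle X,\varphi_j\rangle=|\varphi_j|^2\ge1-\epsilon/2-o(1),\qquad|\mathsf A_j\varphi_j|^2=|\varphi_j|^2/L .
\]
Therefore
\[
|\varphi_j|^2=\langle\Pi_jX,\varphi_j\rangle+\langle X,\mathsf A_j\varphi_j\rangle\le|\varphi_j|\bigl(|\Pi_jX|+\sqrt{K/L}\bigr).
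\]
Now $\sqrt{K/L}\le\epsilon/4$ and $(\sqrt{1-\epsilon/2}-\epsilon/4)^2>1-\epsilon$. So $|\Pi_jX|^2\ge1-\epsilon$ for every $j$ once $n$ is large.

For $I\subseteq\{1,\dots,K\}$ let $X_I=\prod_{j\in I}\Pi_j\prod_{j\notin I}(1-\Pi_j)X$. These components are orthogonal and sum to $X$. They vanish unless $I$ is independent, and $\sum_{I\ni j}|X_I|^2=|\Pi_jX|^2$. The weights $|X_I|^2/(1-\epsilon)$ thus form a fractional coloring of total weight at most $E/(1-\epsilon)$. Hence $E\ge(1-\epsilon)\chi_f$. \enp

\begin{thebibliography}{99}
\bibitem{UPE} E. Uysal-Biyikoglu, B. Prabhakar and A. El Gamal, ``Energy-efficient packet transmission over a wireless link,'' \emph{IEEE/ACM Trans. Networking}, vol.~10, 2002.
\bibitem{UE} E. Uysal-Biyikoglu and A. El Gamal, ``On adaptive transmission for energy efficiency in wireless data networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{AUE} M. A. Antepli, E. Uysal-Biyikoglu and H. Erkal, ``Optimal packet scheduling on an energy harvesting broadcast link,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~29, 2011.
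\bibitem{YOU} J. Yang, O. Ozel and S. Ulukus, ``Broadcasting with an energy harvesting rechargeable transmitter,'' arXiv:1010.2993, 2010.
\bibitem{OYU} O. Ozel, J. Yang and S. Ulukus, ``Optimal transmission schemes for parallel and fading Gaussian broadcast channels with an energy harvesting rechargeable transmitter,'' \emph{Computer Communications}, vol.~36, 2013.
\bibitem{EOU} H. Erkal, F. M. Ozcelik and E. Uysal-Biyikoglu, ``Optimal offline broadcast scheduling with an energy harvesting transmitter,'' arXiv:1111.6502, 2011.
\bibitem{EG} A. El Gamal, ``Capacity of the product and sum of two unmatched broadcast channels,'' \emph{Probl. Inf. Transm.}, vol.~16, 1980.
\bibitem{WSS} H. Weingarten, Y. Steinberg and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{GN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1202.0097.
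\bibitem{LE} M. Langberg and M. Effros, ``Beyond capacity: The joint time-rate region,'' arXiv:2101.12236, 2021.
\bibitem{NEGP} H. Nikbakht, M. Egan, J.-M. Gorce and H. V. Poor, ``Broadcast channels with heterogeneous arrival and decoding deadlines: Second-order achievability,'' arXiv:2308.14228, 2023.
\bibitem{JG} N. Jindal and A. Goldsmith, ``Optimal power allocation for parallel Gaussian broadcast channels with independent and common information,'' \emph{Proc. IEEE ISIT}, 2004.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, 2002.
\bibitem{Berg} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
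\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.
\bibitem{Lov} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.
\bibitem{Zuc} D. Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory of Computing}, vol.~3, 2007.
\bibitem{Wu} Y. Wu, ``Broadcasting when receivers know some messages a priori,'' \emph{Proc. IEEE ISIT}, 2007.
\bibitem{LV} T. Liu and P. Viswanath, ``An extremal inequality motivated by multiterminal information-theoretic problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{XC} Y. Xu and G. Chen, ``New proofs of extremal inequalities with applications,'' arXiv:2109.00377, 2021.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
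\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, 1981.
\end{thebibliography}

\end{document}
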